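# THE PRICE OF RETENTION: SHARP REPLAY BUDGETS FOR ARBITRARY SEPARABLE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier that keeps training on a new task may have to revisit old examples to keep them correct. We determine how many visits constant-step online logistic regression needs. For almost every finite separable dataset, correctness at all late times requires at least $(2\Lambda/\eta-o(1))\log n$ replays in $n$ steps, whatever the schedule. Here $\eta$ is the step size and $\Lambda$ is the total Lagrange multiplier of the old examples in a quadratic program. A simple adaptive rule attains this bound at every step size when the old examples have nonnegative inner products. Without that condition, both this rule and a calendar fixed in advance attain the coefficient $2\Lambda/\eta+O(1)$ as $\eta\to0$. We also prove two timing obstructions. When the tasks interfere, independent random replay has its threshold at order $\log n\,\log\log n/\log\log\log n$ replays. On a dataset of three examples, no upper bound on replay gaps guarantees retention, because extra replays of an example can cause it to be forgotten.

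## 1 INTRODUCTION

How little replay is enough to keep an old task? Anonymous (2027) showed that geometrically spaced replay can retain one rare example against mutually orthogonal common examples, and found the critical spacing. That work leaves arbitrary datasets, several rare examples, and random replay open. It also does not say whether a cleverer schedule could use fewer replays.

Our central result identifies the least replay budget over all schedules. Consider the minimum-norm classifier with margin at least one on the new task and at least zero on the stored examples, and let $\Lambda$ be the total multiplier of the stored constraints. We show that, under sparse replay, the scalar steps taken on stored examples must add up to $\Lambda\log n$. A logistic step on a correctly classified example is smaller than $\eta/2$. Retention therefore costs at least $(2\Lambda/\eta)\log n$ replays. Replaying an example just before it would be lost attains this price, exactly or to leading order in $\eta$. For small steps, so does a fixed calendar that never looks at the model.

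We then ask how regular the timing must be. Replay counts that are large enough and balanced in logarithmic time suffice, but short gaps alone do not. The upper-gap guarantee for pairs has no counterpart, at any threshold, once two common examples may be nonorthogonal. Independent random timing costs an extra factor of order $\log\log n/\log\log\log n$.

Logarithmic budgets arise without being designed. Uniform experience replay from the whole history revisits each old example about $b\log n$ times, where $b$ is the replay ratio. When the tasks interfere, we show that this method fails to retain for every $b$, and forgets permanently when $b$ is below an explicit value.

**Relation to prior work.** The closest work is Anonymous (2027). From it we take the update rule, the definition of retention, the burst response $S_B$, and the use of nonexpansive maps in logarithmically centered coordinates. Its constants $\kappa$ and $\kappa_*$ are the values of $\Lambda$ in its two families.

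Soudry et al. (2018), Nacson et al. (2019), and Jung et al. (2025) prove max-margin convergence when every example has positive frequency. Evron et al. (2023) study tasks trained to convergence. In our regime the decisive stored examples lie on the limiting decision boundary, so the limiting direction does not determine their signs. Mahdaviyeh et al. (2025) show that replay can increase forgetting in linear regression. Xiao and Jia (2026) show that logistic descent from a large initialization can temporarily misclassify a held-out example. Our gap obstruction uses a related overshoot, produced by replaying the very example that is lost.

Several tools are borrowed. Subtracting a multiple of $\log n$ and tracking the squared residual is due to Soudry et al. (2018). Our bound on the total step length combines the perceptron argument (Novikoff, 1962) with comparators as in Ji and Telgarsky (2018) and Wu et al. (2024). The ball that confines a replay session comes from the relaxation method (Motzkin and Schoenberg, 1954). Quadratic programs with memory constraints appear in Lopez-Paz and Ranzato (2017), and replay of endangered examples in Aljundi et al. (2019).

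## 2 MODEL

Let $X$ (common examples) and $Z$ (stored examples) be nonempty compact sets of signed examples in the unit ball of $\mathbb R^d$. We assume joint separability. Let $u_*$ be the shortest vector with $a\cdot u_*\ge1$ on $X\cup Z$, and put $\gamma=1/\|u_*\|$. Define $u_Z$ and $\gamma_Z$ in the same way for $Z$ alone.

A *stream* is a sequence in $X$. We assume it is *recurrent*: for each $x\in X$, each $\epsilon>0$, and all large $n$, any $\lceil n^\epsilon\rceil$ consecutive terms among the first $n$ include a point within $\epsilon$ of $x$. Cyclic and reshuffled streams are recurrent. So, almost surely, is an i.i.d. stream with support $X$.

At time $n$, a *schedule* takes $a_n$ to be either the next stream element (a *common step*) or an element of $Z$ (a *replay*). From an arbitrary $w_0$,

$$w_n=w_{n-1}+g_na_n,\qquad g_n=\frac{\eta}{1+e^{m_n}},\qquad m_n=a_n\cdot w_{n-1}.\tag{1}$$

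We call $g_n$ the *response* and write $N(n)$ for the number of replays up to time $n$. A schedule *retains* if, for all large $n$, we have $a\cdot w_n>0$ on all of $X\cup Z$. The *price* $P$ is the infimum of $\limsup N(n)/\log n$ over retaining schedules.

Define

$$V(s)=\min\left\{\tfrac12\|w\|^2:\ x\cdot w\ge1\ (x\in X),\ \ z\cdot w\ge s\ (z\in Z)\right\}.\tag{2}$$

This function is finite, convex, and nondecreasing. Let $\hat w$ be the minimizer at $s=0$, and let $\Lambda_-\le\Lambda_+$ be the one-sided derivatives of $V$ there.

An example is *active* if its constraint is tight at $\hat w$. Finite data are *nondegenerate* if the set $A$ of active examples is linearly independent and

$$\hat w=\sum_{a\in A}\lambda_aa,\qquad\lambda_a>0.$$

Almost every finite separable dataset is nondegenerate. Indeed, by the optimality conditions and Carathéodory's theorem, $\hat w$ is a positive combination of independent active examples and is determined by them. Any further active example would have to lie on a hyperplane determined by those.

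For nondegenerate data, let $f\in\operatorname{span}A$ satisfy $x\cdot f=0$ for active common $x$ and $z\cdot f=1$ for active stored $z$. For small $|s|$, the vector $\hat w+sf$ satisfies the optimality conditions of (2). Hence

$$\Lambda_-=\Lambda_+=\Lambda:=\hat w\cdot f=\sum_{z\text{ active}}\lambda_z .$$

## 3 A SHARP BUDGET OVER ALL SCHEDULES

Put $h=0$ if $z\cdot z'\ge0$ for all $z,z'\in Z$, and $h=\frac\eta4(\gamma_Z^{-1}-1)$ otherwise. The *guard* is the following rule: before the $k$-th common step, replay a stored example of least margin for as long as that margin is below $h+k^{-1/2}$.

**Theorem 1 (Price of retention).** *For all $X,Z$ as above, every recurrent stream, every $\eta>0$, and every $w_0$:*

1. *Every retaining schedule has $\liminf_n N(n)/\log n\ge2\Lambda_-/\eta$.*
2. *The guard retains and has $\limsup_n N(n)/\log n\le(1+e^h)\Lambda_+/\eta$.*
3. *$\Lambda_+\le1/(4\gamma^2)$, and the constant $1/4$ cannot be lowered.*

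For nondegenerate data this gives

$$P=\frac{2\Lambda}{\eta}\quad\text{if }h=0,\qquad\qquad \frac{2\Lambda}{\eta}\le P\le\frac{2\Lambda}{\eta}+\frac{\Lambda}{2\gamma_Z}\quad\text{if }\eta\le4\gamma_Z.\tag{3}$$

The lower bound covers schedules that know the data and the whole future stream. The leading term is at most $1/(2\eta\gamma^2)$, whatever the dimension and the number of stored examples. For the pair $x=(a,0)$, $z=(-b,c)$, we get $\Lambda=b/(ac^2)$. The critical singleton rate of Anonymous (2027) is therefore the infimum over all schedules.

**Proof mechanism.** A sparse retaining schedule forces $w_n=\hat w\log n+o(\log n)$. The accumulated responses, divided by $\log n$, then form an approximate dual solution of (2). This fixes the total replay response, so the number of replays depends only on the margins at which they occur. Appendix A gives the proof.

## 4 FIXED CALENDARS ATTAIN THE PRICE

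Sections 4–6 use the following assumption.

**Assumption G.** The data are finite and nondegenerate, some stored example is active, and each $x\in X$ has a limiting frequency $\pi_x>0$ in the stream.

The middle condition says that the tasks interfere: the max-margin classifier of $X$ alone misclassifies a stored example.

In the *calendar with rates $(c_z)$*, each active stored example $z$ falls due at the times $\lceil e^{j/c_z}\rceil$, $j\ge1$. Due replays are served in order of arrival. Inactive examples are never replayed.

**Theorem 2 (A near-optimal calendar).** *Under Assumption G there is $\beta$, depending only on the data and the frequencies, such that for every $0<\eta\le1/\beta$ the calendar with rates*

$$c_z=2\lambda_z/\eta+\beta$$

*retains from every initialization. It uses at most $(2\Lambda/\eta+\beta d)\log n$ replays up to time $n$.*

Thus each example's replay rate can be read from its own multiplier.

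With one active stored example $z$, the threshold can be found exactly. Let $S_B(m)$ be the total response of $B$ consecutive replays of $z$ that start at margin $m$.

**Theorem 3 (Burst threshold for general common data).** *Assume G with one active stored example $z$. Suppose $\eta\|z\|^2<8$ and $B\eta\sum_{x\text{ active}}\lambda_x\|x\|^2\le6\Lambda$. Fix $R>1$, and replay $z$ in bursts of length $B$ starting at $\lfloor R^k\rfloor$, for all large $k$.*

*If $\Lambda\log R<S_B(0)$, the schedule retains, and $\liminf_n z\cdot w_n$ is the root of $S_B(m)=\Lambda\log R$. If $\Lambda\log R>S_B(0)$, it does not retain.*

## 5 REPLAY GAPS AND TIMING

Knowledge of the multipliers can be traded for a larger constant, provided the counts are balanced.

**Theorem 4 (Balanced replay retains).** *Assume G and fix $\eta>0$ and $\chi\ge1$. There is $\rho_0$ such that the following holds for every $\rho\ge\rho_0$. If every late interval $(e^k,e^{k+1}]$ contains at least $\rho$ replays of each active stored example and at most $\chi\rho$ replays in all, then the schedule retains.*

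The upper count bound is needed even when only one example is stored.

**Theorem 5 (No upper-gap guarantee).** *Let the stream alternate between $\frac19(2,1,0)$ and $\frac19(1,0,0)$, and let $z=\frac19(-8,-1,1)$ be the only stored example. For every $\eta>0$, $R_+>1$, and $w_0$, there are $R_->1$ and replay times $t_k$ with*

$$R_-\le t_k/t_{k-1}\le R_+\quad\text{for all large }k,$$

*such that $z\cdot w_n<0$ infinitely often. The schedule is obtained by adding replays to a geometric schedule that retains.*

**Proof mechanism.** A cluster of replays moves the weights by a large multiple of $z$. The common examples repair the damage along a bent path, which ends on the wrong side of $z$. A conserved quantity shows that the overshoot is proportional to the cluster's total response. No fixed replay rate can absorb it.

## 6 THE COST OF RANDOM TIMING

For large $n$, put

$$\psi(n)=\frac{\log\log n}{n\,\log\log\log n}.$$

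**Theorem 6 (Threshold for random replay).** *Assume G and fix $\eta>0$. There are constants $0<c_-\le c_+<\infty$, depending only on the data, the frequencies, and $\eta$, with the following properties.*

1. *Suppose that at every late time $n$, the conditional probability of a replay given the past is at most $c_-\psi(n)$. Then retention has probability zero, however the replayed examples are chosen.*
2. *Suppose that independently at each late time $n$, a uniform element of $Z$ is replayed with probability $c\,\psi(n)$, where $c>c_+$. Then retention has probability one.*

At probability $c\,\psi(n)$, the number of replays is asymptotic to $c\log n\,\log\log n/\log\log\log n$.

**Proof mechanism.** At $\rho$ replays per unit of logarithmic time, the active stored margins sit near $\log\rho$. Erasing them takes a pause whose length is of order $\log\rho$, which has probability $e^{-\Theta(\rho\log\rho)}$. There are about $\log n$ opportunities by time $n$. The transition therefore occurs when $\rho\log\rho$ has order $\log\log n$.

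## 7 WHAT IS LEARNED ON A SMALLER BUDGET

The argument for Theorem 1 also describes budgets that are too small to retain. The stored constraints turn into hinge penalties, as in a soft-margin support vector machine.

**Proposition 7 (Soft-margin limit).** *In the setting of Section 2, suppose that $\frac1{\log n}\sum_{t\le n,\ \mathrm{replay}}\delta_{a_t}$ converges weakly to a finite measure $\nu$. Then*

$$\frac{w_n}{\log n}\to w_\nu:=\operatorname*{argmin}_{w:\ x\cdot w\ge1\text{ on }X}\ \tfrac12\|w\|^2+\eta\int(-z\cdot w)_+\,d\nu(z),$$

*and $\nu\{z:z\cdot w_\nu<0\}\le1/(4\eta\gamma^2)$.*

**Corollary 8 (Uniform experience replay).** *Assume G. Suppose each element of $Z$ is received once before the stream begins. Follow each stream element by $b$ independent uniform draws from everything received so far. For every $b$ and $\eta$, retention fails almost surely. If $\eta b<\max_z\lambda_z$, then almost surely some stored example is misclassified at every late time.*

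*Proof.* Count draws from $X$ as common steps. The enlarged stream is recurrent, and by the strong law it has the same frequencies. A replay at time $n$ has conditional probability $O(1/n)$, so Theorem 6 gives the first claim.

In round $k$, each draw selects a given $z$ with probability $1/(|Z|+k)$. The strong law therefore gives $\nu=b\sum_z\delta_z$. If $w_\nu$ has no negative stored margin, then $w_\nu=\hat w$. Its optimality condition then writes $\hat w$ as a combination of active examples whose stored coefficients are at most $\eta b$. By independence, these coefficients are the $\lambda_z$. □

## 8 INTERPRETATION AND LIMITS

**What the budget buys.** Under Assumption G, about $(\lambda_z/\eta)\log n$ replays of each active $z$ keep the limiting direction from misclassifying it. For small steps, about twice as many, suitably timed, keep the actual classifier correct. Proposition 7 also has a population reading. Suppose $c\log n$ replays are drawn i.i.d. from an old distribution on $Z$ that gives no mass to hyperplanes. Then the limiting error on that distribution is at most $1/(4\eta c\gamma^2)$.

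**Where the results stop.** When stored examples conflict with one another, (3) leaves an additive gap in the price. For degenerate or infinite datasets, $\Lambda_-$ and $\Lambda_+$ may differ. Theorem 6 determines the order of the random threshold but not its constant, and Theorem 3 does not decide equality. All results are asymptotic and concern binary classification with fixed features.

## REPRODUCIBILITY STATEMENT

No claim depends on numerical computation. The remaining proofs are in the appendices.

## REFERENCES

R. Aljundi et al. Online continual learning with maximally interfered retrieval. *NeurIPS*, 2019.

Anonymous. Replay-gap thresholds: Sharp burst guarantees and coupled retention. Under review at *ICLR*, 2027.

I. Evron, E. Moroshko, G. Buzaglo, M. Khriesh, B. Marjieh, N. Srebro, and D. Soudry. Continual learning in linear classification on separable data. *ICML*, 2023.

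Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

H. Jung, H. Cho, and C. Yun. Convergence and implicit bias of gradient descent on continual linear classification. *ICLR*, 2025.

D. Lopez-Paz and M. Ranzato. Gradient episodic memory for continual learning. *NeurIPS*, 2017.

Y. Mahdaviyeh et al. Replay can provably increase forgetting. arXiv preprint, 2025.

T. Motzkin and I. Schoenberg. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6, 1954.

M. S. Nacson, N. Srebro, and D. Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. *AISTATS*, 2019.

A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

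J. Wu, P. Bartlett, M. Telgarsky, and B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

J. Xiao and H. Jia. Ideal paths for approximating logistic gradient descent trajectories at large initialization. arXiv:2610.04142, 2026.

**Proof dependencies.** Appendix A proves Theorem 1. Appendix B proves a drift estimate, Theorem 4, and a comparison with a differential equation. These are used for Theorems 2 and 3 in Appendix C, Theorem 5 in Appendix D, and Theorem 6 in Appendix E. Appendix F derives Proposition 7 from Appendix A.

## A PROOF OF THE PRICE THEOREM

### A.1 One-step inequalities

Let $\ell(m)=\log(1+e^{-m})$. Then $(-m)_+\le\ell(m)\le\min\{e^{-m},(-m)_++\log2\}$. Convexity gives, for every vector $u$,

$$g_t(m_t-a_t\cdot u)\le\eta\ell(a_t\cdot u)-\eta\ell(m_t).\tag{4}$$

For $L\ge0$ and $C_L=1+e^{4L+2\eta}$, we claim that

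$$\tfrac12\|w_t-u\|^2-\tfrac12\|w_{t-1}-u\|^2\le C_L\eta e^{-a_t\cdot u}-Lg_t-\tfrac34\eta\ell(m_t).\tag{5}$$

Put $y=m_t-a_t\cdot u$. The left side plus $Lg_t$ is at most

$$g_t(y+\eta/2+L)=\tfrac34g_ty+\tfrac14g_t(y+2\eta+4L).$$

Bound the first term by (4). For the second, use $g_t\le\eta e^{-a_t\cdot u}e^{-y}$ and $e^{-y}(y+c)_+\le e^c$. This proves (5).

Summing (5) with $u=u_*\log n$ gives $\|w_n\|=O(\log n)$. Also $\sum_{t\le n}g_t\le u_*\cdot(w_n-w_0)$. Hence, for every schedule,

$$\|w_n\|+\sum_{t\le n}g_t=O(\log n).\tag{6}$$

### A.2 Direction and total response

In this subsection $T=\log n$, and $n\to\infty$ along any sequence on which $N(n)=o(T^2)$. Define the common-margin deficit $d_t=\max_{x\in X}(\log t-x\cdot w_{t-1})_+$.

**Lemma 9.** $\sum_{t\le n}d_t/t=o(T^2)$.

*Proof.* By (6), replacing $X$ by a finite $\epsilon$-net changes the sum by $O(\epsilon T^2)$. It therefore suffices to treat the deficit of a single $x$.

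Fix $\epsilon\in(0,1/2)$. Times $t\le2n^\epsilon$ contribute $O(\epsilon T^2)$. Cover the other times by dyadic ranges $(k,2k]\cap[1,n]$ with $k\ge n^\epsilon$, and cut each range into windows of length $\lceil k^\epsilon\rceil$.

Call a window bad if it is incomplete or its total response exceeds $k^{2\epsilon-1}$. By (6), the bad windows of one range cover $O(Tk^{1-\epsilon})$ times, so they contribute $O(T^2k^{-\epsilon})$. Summed over the ranges, this is $o(T^2)$.

Any other window contains at least $k^\epsilon-N(n)$ consecutive stream elements. Recurrence with exponent $\epsilon/2$ gives a common step $t'$ in it with $\|a_{t'}-x\|\le\epsilon$. Since $g_{t'}\le k^{2\epsilon-1}$, we have $m_{t'}\ge(1-2\epsilon)\log k-O(1)$. The weights move by at most one in the window, so $x\cdot w_{t-1}\ge\log t-O(\epsilon T)$ throughout it. These windows contribute $O(\epsilon T^2)$ in all. Let $\epsilon\to0$. □

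Now let $v$ satisfy $x\cdot v\ge1$ on $X$, and put $r_t=w_{t-1}-v\log t$. Then

$$\tfrac12\|r_{t+1}\|^2-\tfrac12\|r_t\|^2=g_ta_t\cdot r_t-\frac{v\cdot r_t}{t}+O\big(g_t+t^{-2}\log(t+1)\big).$$

Apply (4) with $u=v\log t$. At a common step, the first term is at most $\eta/t$. At a replay, use the hinge bounds on $\ell$. Uniformly in $k\le n$, we obtain

$$\tfrac12\|r_{k+1}\|^2\le\eta\sum_{t\le k,\ \mathrm{replay}}\big[(-a_t\cdot v\log t)_+-(-m_t)_+\big]-\sum_{t\le k}\frac{v\cdot r_t}{t}+o(T^2).\tag{7}$$

**Lemma 10.** *Suppose all stored margins are nonnegative just before every late common step. Then $\max_{t\le n}\|w_t-\hat w\log t\|=o(T)$, and every limit point of*

$$E_n=\frac1T\sum_{t\le n,\ \mathrm{replay}}g_t$$

*lies in $[\Lambda_-,\Lambda_+]$.*

*Proof.* Take $v=\hat w$ in (7). The first sum is nonpositive. At a late common step, $(w_{t-1}+d_t\hat w)/\log t$ is feasible for $V(0)$. Optimality of $\hat w$ then gives $-\hat w\cdot r_t\le d_t\|\hat w\|^2$, and Lemma 9 bounds these terms by $o(T^2)$. The other $N(n)+O(1)$ times have reciprocal sum $O(\log T)$, so they contribute $O(T\log T)$. This proves the first claim.

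Let $\iota_t$ be one at common steps and zero at replays. Define the slack $\sigma_t=a_t\cdot\hat w-\iota_t\ge0$, and fix $\epsilon>0$. By (6), the terms with $t\le n^\epsilon$ or $\sigma_t\le\epsilon$ contribute $O(\epsilon T)$ to $\sum_{t\le n}g_t\sigma_t$. For all other terms, the first claim gives $g_t\le\eta t^{-\iota_t-\epsilon/2}$. These responses sum to $o(1)$, because the series over common steps converges and $N(n)n^{-\epsilon^2/2}\to0$. Thus $\sum_{t\le n}g_t\sigma_t=o(T)$.

Let $v_s$ be the minimizer in (2). Then $a_t\cdot(v_s-\hat w)\ge s(1-\iota_t)-\sigma_t$. Multiply by $g_t/T$ and sum over $t\le n$. Since $(w_n-w_0)/T\to\hat w$,

$$V(s)-V(0)\ge\hat w\cdot(v_s-\hat w)\ge sE_n-o(1).$$

This holds for each real $s$, so every limit point of $E_n$ is a subgradient of $V$ at zero. □

### A.3 The three assertions

*Lower bound.* Suppose the schedule retains and the liminf is finite. Apply Lemma 10 along a sequence that attains the liminf. Every late replay has $g_t<\eta/2$, so $\eta N(n)/2\ge(\Lambda_--o(1))\log n$ on that sequence.

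*The guard.* Each of its replays has response at least $\eta/(1+e^{h+1})$. By (6), $N(n)=O(\log n)$, and in particular every replay session ends. Lemma 10 then applies along all $n$. Late replays have response at least $\eta/(1+e^{h+o(1)})$, which proves the count bound.

The lemma also gives $w_n/\log n\to\hat w$. Hence all common margins are eventually positive, and the $k$-th common step has response $o(k^{-3/4})$. The state $w$ that opens the $k$-th session therefore has all stored margins at least $h+k^{-1/2}-k^{-3/4}>0$, for large $k$. If stored inner products are nonnegative, replays cannot lower these margins, and the guard retains.

Otherwise put $s=k^{-3/4}+\eta/4$ and $u=w+su_Z$. Consider the ball of radius $s/\gamma_Z$ about $u$, which contains $w$. Every $z\in Z$ has $z\cdot u\ge h+k^{-1/2}+\eta/4$. So on the whole ball, stored margins are at least

$$h+k^{-1/2}+\eta/4-s/\gamma_Z=k^{-1/2}-k^{-3/4}/\gamma_Z>0.$$

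A guard replay from a point of the ball has $g_t<\eta/2$ and $m_t-a_t\cdot u<-\eta/4$. It changes the squared distance to $u$ by at most $2g_t(m_t-a_t\cdot u+g_t/2)<0$. The session thus stays in the ball, and the guard retains.

*Margin bound.* For $0\le s\le1$, the vector $(1-s)\hat w+su_*$ is feasible for $V(s)$. Hence $\Lambda_+\le\hat w\cdot(u_*-\hat w)\le\|u_*\|^2/4$.

For $x=(1/2,0)$ and $z=(-1/2,c)$, we have $V(s)=2+(1+s)^2/(2c^2)$ when $s\ge-1$. Then $\gamma^{-2}=4+4/c^2$ and $\Lambda=1/(4\gamma^2)-1$. Letting $c\to0$ shows that $1/4$ is optimal. □

## B DRIFT IN LOGARITHMIC TIME

Appendices B–E use Assumption G. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}A$, and define the centered state

$$q(\tau)=\Pi w_{\lfloor e^\tau\rfloor}-(\tau+\log\eta)\hat w.$$

For an active stored example $z$, the number $z\cdot q$ is its margin. If $w_n/\log n\to\hat w$, all other margins tend to $+\infty$, so these numbers decide retention.

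### B.1 A block estimate

Fix a block length $\Delta>0$, equal to one unless stated otherwise. Let $I_k$ be the set of integers in $(e^{k\Delta},e^{(k+1)\Delta}]$. Let $N_k$ count the replays in $I_k$, and let $N_{k,a}$ count the occurrences of $a$ there. For a level $\theta\ge0$, put

$$W_k=w_{\lfloor e^{k\Delta}\rfloor},\qquad u_k=(k\Delta+\log\eta)\hat w+\theta f,$$

$$p_k=W_k-u_k,\qquad D_k=\|\Pi p_k\|,\qquad J_k=1+\eta N_ke^{-\theta}.$$

Call $I_k$ *supplied at level $\theta$* if $\eta N_{k,z}\ge2\Delta\lambda_ze^\theta$ for every active stored $z$.

**Lemma 11.** *Suppose $N(n)=o(\log^2n)$. There are $c_0,C>0$, depending only on the data, the frequencies, $\Delta$, and an upper bound for $\eta$, such that for all large $k$ and all $0\le\theta\le\sqrt k$:*

*(a) $\|w_t-u_k\|^2\le\|p_k\|^2+CJ_k$ for $t\in I_k$.*

*(b) If $I_k$ is supplied at level $\theta$, then $\|p_{k+1}\|^2+c_0D_{k+1}\le\|p_k\|^2+CJ_k$.*

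*(c) If $W_{k+1}$ has nonnegative stored margins, then $\|p_{k+1}\|^2+c_0D_{k+1}\le\|p_k\|^2+C(J_k+\theta)$.*

*If also $w_n/\log n\to\hat w$, the responses of inactive examples are summable, and (a)–(c) hold with every vector replaced by its projection under $\Pi$.*

*Proof.* For large $k$, every common example has $x\cdot u_k\ge k\Delta+\log\eta$ and every stored example has $z\cdot u_k\ge\theta$. Equality holds for active examples. Hence $\sum_{t\in I_k}\eta e^{-a_t\cdot u_k}\le CJ_k$, and summing (5) proves (a).

For (b), we first show that for every active $a$ and every real $y$,

$$\tfrac34\eta N_{k,a}\,\ell(a\cdot u_k+y)\ge\tfrac32\Delta\lambda_a(-y)_+-C.\tag{8}$$

The function $s\mapsto s\log(1+e^{-y}/s)$ is increasing. For a stored example, this gives $e^\theta\ell(\theta+y)\ge\ell(y)\ge(-y)_+$, and (8) follows from the supply condition.

For a common example, put $s=\eta e^{k\Delta}$ and $c'=\pi_x(e^\Delta-1)/2$. For large $k$, we have $\frac34\eta N_{k,x}\ge c's$ and $s\ge s_0:=\frac32\Delta\lambda_x/c'$. The left side of (8) is then at least

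$$c's_0\log(1+e^{-y}/s_0)\ge c's_0(-y-\log s_0)_+,$$

which proves (8).

Let $\bar g=\sum_{t\in I_k}g_t$ and $y_a=a\cdot(W_{k+1}-u_k)$. Every occurrence of $a$ in $I_k$ has $m_t\le a\cdot u_k+y_a+\bar g$. Sum (5) over $I_k$ with $L=\frac32\Delta\sum_a\lambda_a$, and apply (8) at $y=y_a+\bar g$. Since $(-y_a-\bar g)_+\ge(-y_a)_+-\bar g$, the terms in $\bar g$ cancel:

$$\tfrac12\|W_{k+1}-u_k\|^2\le\tfrac12\|p_k\|^2+CJ_k-\tfrac32\Delta\sum_{a\in A}\lambda_a(-y_a)_+.\tag{9}$$

Moving the center by $\Delta\hat w$ gives

$$\tfrac12\|p_{k+1}\|^2=\tfrac12\|W_{k+1}-u_k\|^2-\Delta\sum_{a\in A}\lambda_ay_a+\tfrac12\Delta^2\|\hat w\|^2.$$

Now $y+\frac32(-y)_+\ge|y|/2$, and $p\mapsto\sum_a\lambda_a|a\cdot p|$ is a norm on $\operatorname{span}A$. Together with $\|\Pi(W_{k+1}-u_k)\|\ge D_{k+1}-\Delta\|\hat w\|$, this proves (b).

For (c), use (8) only for common examples. Active stored examples have $(-y_z)_+\le\theta$, so (9) holds with an extra term $C\theta$.

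Finally, suppose $w_n/\log n\to\hat w$. For some $\epsilon>0$, inactive common responses are $O(t^{-1-\epsilon})$ and inactive replay responses are $O(t^{-\epsilon})$. Both are summable, since $N(n)=o(\log^2n)$. Thus $(I-\Pi)w_t$ converges. As $u_k\in\operatorname{span}A$, projection changes each difference of squared norms by $o(1)$. □

**Lemma 12.** *Suppose $N(n)=o(\log^2n)$. If all but $o(k)$ of the first $k$ blocks are supplied at level zero, then $w_n/\log n\to\hat w$. If all late blocks are supplied at a fixed level $\theta$ and have $J_k\le J$, then*

$$\limsup_{\tau\to\infty}\|q(\tau)-\theta f\|\le C'J,\tag{10}$$

*where $C'$ has the same dependence as $C$.*

*Proof.* First take $\theta=0$. A supplied block raises $\|p_k\|^2$ by at most $CJ_k$. By (a) and (6), any other block raises it by at most $CJ_k+O(k)$. Hence $\|p_k\|^2=o(k^2)$, and (a) extends this to all times.

For the second claim, the projected form of (b) reads $D_{k+1}^2+c_0D_{k+1}\le D_k^2+CJ$. So $D_{k+1}\le\max\{D_k,CJ/c_0\}$, and the sequence is bounded. Taking upper limits gives $\limsup D_k\le CJ/c_0$. The projected form of (a) now gives (10). □

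*Proof of Theorem 4.* Take $e^\theta=\eta\rho/(2\max_z\lambda_z)$ and $J=1+2\chi\max_z\lambda_z$. By (10), the active stored margins have lower limit at least $\theta-C'J$. This is positive for large $\rho$. □

### B.2 Comparison with a flow

For active examples, set $F_x(q)=e^{-x\cdot q}x$ and $F_z(q)=z/(1+e^{z\cdot q})$. Define measures $M_a$ in logarithmic time: an occurrence of $a$ at time $t$ puts mass $1/t$ at $\log t$ if $a$ is common, and mass $\eta$ there if $a$ is stored.

Suppose the inactive responses are summable. Consider windows $(\tau_0,\tau]$ of bounded length on which $q$ stays in a fixed ball. An active common example has response $(1+o(1))e^{-x\cdot q(\log t-)}/t$ there. So, uniformly as $\tau_0\to\infty$,

$$q(\tau)=q(\tau_0)-(\tau-\tau_0)\hat w+\sum_{a\in A}\int_{(\tau_0,\tau]}F_a(q(s-))\,dM_a(s)+o(1).\tag{11}$$

Partial summation gives $M_x(\tau_0,\tau]=\pi_x(\tau-\tau_0)+o(1)$.

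Put $\mu_x=\pi_x$. Suppose there are constants $\mu_z\ge0$ with $|M_z(\tau_0,\tau]-\mu_z(\tau-\tau_0)|\le\delta$ throughout the window. Let $\bar q$ solve

$$\dot{\bar q}=-\hat w+\sum_{a\in A}\mu_aF_a(\bar q),\qquad\bar q(\tau_0)=q(\tau_0).\tag{12}$$

This is the gradient flow of a smooth convex function, so it exists for all later times and is nonexpansive. Integration by parts bounds $\int F_a(\bar q)\,(dM_a-\mu_a\,ds)$ by $O(\delta)+o(1)$. Subtract (12) from (11) and apply the discrete Gronwall inequality. On the window,

$$\|q-\bar q\|\le C\delta+o(1).\tag{13}$$

Here $C$ depends only on the data, the ball, the window length, and bounds on the masses and the $\mu_a$.

Write $\phi_s$ for the flow (12) with all $\mu_z=0$. Between replays we may take $\delta=0$, so $q$ follows $\phi_s$ with error $o(1)$.

## C PROOFS FOR FIXED CALENDARS

### C.1 Proof of Theorem 2

Let $\beta\ge2$ and $\beta\eta\le1$. The constants below are independent of $\beta$ and $\eta$.

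Late replays are delayed by a bounded number of steps. So in a late logarithmic interval of length $s\le1$, the count of $z$ differs from $c_zs$ by at most two. Put $\mu_z=\eta c_z\in[2\lambda_z,2\lambda_z+1]$. All late blocks are supplied at level zero and have uniformly bounded $J_k$. By Lemma 12, $w_n/\log n\to\hat w$ and $q$ eventually stays in a fixed ball. Hence (13) holds on unit windows with $\delta=2\eta$.

The flow (12) has an equilibrium $q^*\in\operatorname{span}A$, determined by

$$x\cdot q^*=\log(\pi_x/\lambda_x),\qquad z\cdot q^*=\log(1+\beta\eta/\lambda_z).$$

Its potential is $\hat w\cdot q+\sum_x\pi_xe^{-x\cdot q}+\sum_z\mu_z\ell(z\cdot q)$, with sums over active examples. This is strongly convex on each ball of $\operatorname{span}A$, uniformly in the $\mu_z$. So for some $\omega>0$ and all $\tau\in[k,k+1]$,

$$\|q(\tau)-q^*\|\le e^{-\omega(\tau-k)}\|q(k)-q^*\|+C\eta+o(1).$$

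It follows that $\limsup\|q-q^*\|\le C_1\eta$. On the other hand, $z\cdot q^*\ge\beta\eta/(\lambda_z+1)$. Any $\beta\ge2$ exceeding $C_1(1+\max_z\lambda_z)$ gives retention. The count bound holds because at most $d$ examples are active. □

### C.2 Proof of Theorem 3

Put $M=\log R$. A replay changes the margin of $z$ by the map $m\mapsto m+\eta\|z\|^2/(1+e^m)$, whose derivative lies in $(-1,1)$. Hence $S_B$ is strictly decreasing, as observed by Anonymous (2027).

If the schedule retains, each late burst has response below $S_B(0)$. Lemma 10 then gives $\Lambda\le S_B(0)/M$. This proves the negative assertion.

Now suppose $\Lambda M<S_B(0)$. Since $S_B(0)\le B\eta/2$, all late blocks are supplied at level zero once $\Delta$ is large. By Lemma 12, $w_n/\log n\to\hat w$ and $q$ is bounded. Let $G(q)=q+\eta F_z(q)$ and $\mathcal T=\phi_M\circ G^B$. By (13), the preburst states satisfy $q_{k+1}=\mathcal Tq_k+o(1)$.

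The map $G$ strictly shortens a difference of states that is not orthogonal to $z$, and leaves other differences unchanged. The map $\phi_M$ is nonexpansive, and strictly shortens a difference that is not orthogonal to every active common example. So $\mathcal T$ strictly shortens every nonzero difference in $\operatorname{span}A$.

The limit set of $(q_k)$ is compact and equals its image under $\mathcal T$. If its diameter were positive, the preimages of a farthest pair would be farther apart still. Thus $q_k$ converges to a fixed point $q_\infty$. Taking the inner product of $\mathcal Tq_\infty=q_\infty$ with $f$ gives $S_B(z\cdot q_\infty)=\Lambda M$. In particular $z\cdot q_\infty>0$.

It remains to show that the margin decreases along the limiting orbit $\bar q(s)$, which runs from $q_\infty+\Lambda Mz$ to $q_\infty$. Its velocity $v$ satisfies

$$\int_0^Mv\,ds=-\Lambda Mz,\qquad\dot v=-Qv,\qquad Q=\sum_{x\text{ active}}\pi_xe^{-x\cdot\bar q}xx^\top.$$

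In particular $v$ never vanishes. Comparing coefficients in the basis $A$ gives $\int_0^M\pi_xe^{-x\cdot\bar q}\,ds=\lambda_xM$. The direction of $v$ turns at speed at most $\big\|Q-\frac12\|Q\|I\big\|\le\frac12\operatorname{tr}Q$. Its total turning is therefore at most

$$\frac M2\sum_x\lambda_x\|x\|^2\le\frac{B\eta}{4\Lambda}\sum_x\lambda_x\|x\|^2\le\frac32<\frac\pi2.$$

So $v(s)\cdot v(s')>0$ for all $s,s'\in[0,M]$. Integrating over $s'$ gives $z\cdot v(s)<0$. Replays raise the margin, so $\liminf_nz\cdot w_n=z\cdot q_\infty>0$. □

## D PROOF OF THE GAP OBSTRUCTION

Multiply the examples by $9$, and divide the weights by $9$ and the step size by $81$. Margins are unchanged, and $q$ changes by an invertible affine map. We may therefore use the boundedness and comparison statements of Appendix B with

$$x_1=(2,1,0),\qquad x_2=(1,0,0),\qquad z=(-8,-1,1).$$

Here $\hat w=(1,-1,7)=6x_1+45x_2+7z$. All three examples are active, Assumption G holds, and $\|z\|^2=66$.

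### D.1 The overshoot

Let $U\ge1$, and let $y$ solve

$$\dot y=\tfrac12F_{x_1}(y)+\tfrac12F_{x_2}(y),\qquad y(0)=Uz.$$

In coordinates, $\dot y_1=e^{-2y_1-y_2}+\frac12e^{-y_1}$, $\dot y_2=\frac12e^{-2y_1-y_2}$, and $y_3=U$. Differentiation shows that

$$3e^{2y_2-y_1}+e^{3y_2}$$

is constant. Its initial value exceeds $3e^{6U}$.

Since $\frac d{ds}e^{y_1}\ge\frac12$, we have $y_1(2)\ge0$. At time two, therefore, $3e^{2y_2}+e^{3y_2}\ge3e^{6U}$. This forces $y_2\ge0$, then $4e^{3y_2}\ge3e^{6U}$, and so $y_2\ge2U-1$. Consequently

$$z\cdot y(2)=-8y_1-y_2+U\le1-U.\tag{14}$$

### D.2 The schedule

Choose $1<R<\min\{R_+,e\}$ so close to one that Theorem 4, with $\chi=2$, applies to single replays at the late times $\lfloor R^k\rfloor$. Call this the base schedule. By (10), there is $C_0$ such that every schedule that eventually agrees with the base has $\limsup\|q\|<C_0$.

Take such a schedule and a late base replay at time $t$. Insert $B$ extra replays at the times $\lfloor te^{j\delta}\rfloor$, $1\le j\le B$, where $B\delta<\frac12\log R$. By Lemma 11(a), during the next three units of logarithmic time $q$ stays in a ball that depends on $B$ but not on $\delta$ or $t$.

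By (11), for small $\delta$ and large $t$, common steps and centering move $q$ by at most one during the cluster. The cluster thus ends within $C_0+1$ of $Uz$, where $U$ is its total response. Each of its replays has margin at most $66U+9(C_0+1)$, so

$$U\big(1+e^{66U+9(C_0+1)}\big)\ge B\eta.$$

Hence $U$ exceeds any prescribed value once $B$ is large.

Compare $q$ with $y$ over the two units of logarithmic time after the cluster. Between replays, $q$ follows $\phi_s$ up to $o(1)$. The vector field of $\phi_s$ differs from the convex gradient flow defining $y$ by the constant $-\hat w$. So the distance between their solutions grows at rate at most $\|\hat w\|$. Each base replay adds at most $9\eta$. The final distance is at most $C_1+o(1)$, where

$$C_1=C_0+1+2\|\hat w\|+9\eta(2/\log R+2)$$

does not depend on $B$.

Choose $B$ so that $U\ge2+9C_1$, then choose $\delta$, and then take $t$ large. By (14), the margin of $z$ becomes negative. Follow the base schedule until $\|q\|<C_0$ holds permanently, and repeat with the same $B$ and $\delta$. The resulting schedule fails infinitely often, and its ratios eventually lie in $[e^{\delta/2},R_+]$. □

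## E PROOF OF THE RANDOM THRESHOLD

Write $\rho_K=c\log K/\log\log K$, where $c$ is the coefficient of $\psi$. In both parts, exponential moments and the Borel–Cantelli lemma show that, almost surely, $N(\lfloor e^K\rfloor)\le2K\rho_K$ for all large $K$. In particular $N(n)=o(\log^2n)$. The constants below are deterministic and independent of $c$.

### E.1 Failure

Put $\theta=\log\log K$. On the event of retention, Lemma 10 gives $w_n/\log n\to\hat w$. The projected form of Lemma 11(c) then holds for all $k\ge k_0:=\lceil\sqrt K\rceil$, once $K$ is large.

Sum that inequality over $k_0\le k<K$. We have $D_{k_0}^2=o(K)$ and $\sum_{k<K}J_k\le2K$, so for a suitable constant $C_2\ge2C/c_0$,

$$\sum_{k_0<k\le K}D_k\le C_2K\theta/4.$$

Call $k\in(k_0,K]$ *low* if $D_k\le C_2\theta$. At least $K/2$ indices are low.

Let $\Gamma=\lceil3\|f\|C_2\theta/\Lambda\rceil$. Suppose $k$ is low and $I_k,\dots,I_{k+\Gamma-1}$ contain no replay. On these blocks, (c) gives $D_{j+1}\le\max\{D_j,C(1+\theta)/c_0\}$, so $D_{k+\Gamma}\le C_2\theta$. Only inactive examples change $f\cdot w$ there, and their responses are summable. Hence

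$$\Lambda\Gamma-o(1)=|f\cdot(p_{k+\Gamma}-p_k)|\le2\|f\|C_2\theta,$$

which is false for large $K$.

Let $\mathcal E_K$ be the event that at least $K/2$ indices are low and none of them begins $\Gamma$ replay-free blocks. We have shown that, up to a null set, retention implies $\mathcal E_K$ for all large $K$.

Whether $k$ is low is known before $I_k$ begins. Given the past, the next $\Gamma$ blocks are replay-free with probability at least $e^{-2\Gamma\rho_K}$. For a small enough $c=c_-$, this is at least $K^{-1/2}$.

Test the first low index, then the first low index at least $\Gamma$ later, and so on. On $\mathcal E_K$, at least $\lfloor K/(2\Gamma)\rfloor$ tests occur, and each finds a replay. Thus

$$\Pr(\mathcal E_K)\le(1-K^{-1/2})^{\lfloor K/(2\Gamma)\rfloor}\to0.$$

By Fatou's lemma, retention has probability zero. The argument also allows a random stream that is revealed over time and satisfies the stream assumptions almost surely. □

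### E.2 Retention

The replay counts in different blocks are independent, and a block is supplied at level zero with probability tending to one. The strong law and Lemma 12 give $w_n/\log n\to\hat w$ almost surely.

Fix a large $K$. Write $\rho=\rho_K$ and define $\theta$ by $e^\theta=\eta\rho/(4|Z|\max_z\lambda_z)$. For $K/2\le k\le K$, we have $\mathbb EN_{k,z}=(1+o(1))\rho/|Z|$. Call $I_k$ *good* if $N_k\le2\rho$ and $N_{k,z}\ge\rho/(2|Z|)$ for every $z$. Put $Y_k=0$ on good blocks and $Y_k=1+N_k/\rho$ otherwise.

A good block is supplied at level $\theta$ and has bounded $J_k$. There, the projected form of (b) gives $(D_{k+1}+c_0/4)^2\le D_k^2$ whenever $D_{k+1}$ exceeds a constant $D_*$. On any block, (a) bounds the growth of the projected distance by a constant times $1+N_k/\rho$. Put $c_1=c_0/4$. For a suitable $C_1$, almost surely for all large $K$ and $K/2\le k\le K$,

$$D_{k+1}\le\max\{D_*,\,D_k-c_1+C_1Y_k\},\qquad\max_{t\in I_k}\|\Pi(w_t-u_k)\|\le D_k+C_1(1+Y_k).\tag{15}$$

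By Chernoff's bound, a block fails to be good with probability at most $e^{-b_0\rho}$, where $b_0>0$ depends only on $|Z|$. Also $\mathbb Ee^{2sN_k}\le\exp(2\rho(e^{2s}-1))$. For a small constant $s>0$, Cauchy–Schwarz gives

$$\mathbb Ee^{s\rho Y_k}\le1+\exp\big(\rho(s-b_0/2+e^{2s}-1)\big)\le2.$$

With $c_2=c_1/(2C_1)$, it follows that $\mathbb Ee^{s\rho(Y_k-c_2)}\le1/2$ for large $K$. By independence, Markov's inequality, and a union bound, the inequalities

$$C_1\sum_{i=j}^{k}(Y_i-c_2)\le\theta/3\qquad(K/2\le j\le k,\ \ k\in\{K-1,K\})\tag{16}$$

all hold except with probability $2e^{-s\rho\theta/(3C_1)}$. Since $\rho\theta\sim c\log K$, these probabilities are summable when $c>c_+:=3C_1/s$. Then (16) holds for all large $K$, almost surely.

Iterate (15) from $k_1=\lceil K/2\rceil$, where $D_{k_1}=o(K)$. Using $-c_1+C_1Y_i=C_1(Y_i-c_2)-c_1/2$ and (16), we get

$$D_K\le\max\{D_*,\,D_{k_1}-c_1(K-k_1)/2\}+\theta/3=D_*+\theta/3.$$

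Also $C_1Y_K\le\theta/3+c_1/2$. By (15), every active stored margin on $I_K$ is at least $\theta/3-O(1)>0$. □

## F PROOF OF THE SOFT-MARGIN LIMIT

Let $H(w)=\int(-z\cdot w)_+\,d\nu(z)$ and $T=\log n$. The hypothesis gives $N(n)=O(T)$. Weak convergence and a finite net of the unit ball give

$$\sup_{k\le n,\ \|y\|\le1}\Big|\sum_{t\le k,\ \mathrm{replay}}(-a_t\cdot y)_+-H(y)\sum_{t\le k}\frac1t\Big|=o(T).\tag{17}$$

Let $(y_t)_{t\le n}$ have norms and total variation $O(T)$. For $\epsilon>0$, split $[1,n]$ into $O(1/\epsilon)$ intervals on each of which $y_t$ stays within $\epsilon T$ of its first value. Apply (17) to that value on each interval, and then let $\epsilon\to0$. This yields

$$\sum_{t\le n,\ \mathrm{replay}}(-a_t\cdot y_t)_+=\sum_{t\le n}\frac{H(y_t)}t+o(T^2).$$

Take $v=w_\nu$. By (6), the last display applies to $y_t=w_{t-1}$ as well as to $y_t=v\log t$. So (7) becomes

$$\tfrac12\|r_{n+1}\|^2\le-\sum_{t\le n}\frac{v\cdot r_t+\eta H(w_{t-1})-\eta H(v\log t)}t+o(T^2).$$

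Optimality of $v$ gives $v\cdot(w-v)+\eta H(w)-\eta H(v)\ge0$ whenever $x\cdot w\ge1$ on $X$. For $t\ge2$, apply this to $w=(w_{t-1}+d_tv)/\log t$. Since $H$ is positively homogeneous and Lipschitz, each numerator is at least $-O(d_t)$. Lemma 9 now gives $\|r_{n+1}\|=o(T)$.

Finally, the directional derivative of the objective at $v$ toward $u_*$ is nonnegative. Examples with $z\cdot v\ge0$ contribute zero to the derivative of $H$, and those with $z\cdot v<0$ contribute at most $-1$ per unit mass. Therefore

$$\eta\,\nu\{z:z\cdot v<0\}\le v\cdot(u_*-v)\le\|u_*\|^2/4.\qquad\square$$
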